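\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\def\R{\mathbb{R}}
\def\ph{\varphi}
\def\ox{\bar x}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title[Calmness and Lipschitzian stability in bilevel programs]
{From calmness to Lipschitzian stability of two-level value functions in fully convex bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J53, 49K40, 90C26, 90C31}
\keywords{optimistic and pessimistic bilevel programming, two-level value functions, calmness, weak sharp minima, delta-convex mappings}

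\begin{abstract}
Dempe, Mordukhovich, and Zemkoho derived the Lipschitz continuity of two-level value functions from the calmness of the value function constraint together with a coderivative constraint qualification. We ask how much of the second assumption is already contained in the first one when the lower-level problem is fully convex. We prove that under calmness the solution map $S$ is locally Lipschitzian if and only if the mapping $x\mapsto S(x)-S(x)$ is. In particular, if the follower's response is unique on a dense set, then it is unique everywhere, uniformly sharp, and delta-convex. The Lipschitz constant is at most of order $\exp(C\kappa^2L^2)$, where $\kappa$ is the calmness modulus, $L$ is a Lipschitz constant of the lower-level value function, and $C$ does not depend on the dimensions. This growth is attained, up to the value of $C$, with two upper-level variables and one lower-level variable.
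\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

In a {\em bilevel program} the leader selects $x\in X\subset\R^n$, and the follower answers with a point of the solution set
\begin{equation}\label{S}
S(x):=\arg\min_y\big\{f(x,y)\;\big|\;y\in K(x)\big\},\qquad K(x):=\big\{y\in\R^m\;\big|\;g(x,y)\le0\big\}.
\end{equation}
We denote by $\ph(x)$ the optimal value in \eqref{S}. Given an upper-level objective $F$, the {\em optimistic} and {\em pessimistic} programs consist of minimizing over $X$ the {\em two-level value functions}
\begin{equation}\label{two}
\ph_o(x):=\min_{y\in S(x)}F(x,y)\quad\text{and}\quad\ph_p(x):=\max_{y\in S(x)}F(x,y),
\end{equation}
respectively. Without qualification conditions these functions have practically no regularity, even for $C^\infty$ data; see Bolte, Le, Pauwels, and Vaiter \cite{BLPV}.

Sufficient conditions for the Lipschitz continuity of \eqref{two} were found by Dempe, Mordukhovich, and Zemkoho \cite{DMZ12,DMZ19}. Two of the assumptions in \cite{DMZ19} concern the solution map. The first one is the {\em calmness} of
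\begin{equation}\label{Phi}
\Phi^S(u):=\big\{(x,y)\in\gph K\;\big|\;f(x,y)-\ph(x)+u\le0\big\}
\end{equation}
at $(0,\ox,\bar y)$, which amounts to the error bound
\begin{equation}\label{calm}
\dist\big((x,y),\gph S\big)\le\kappa\big(f(x,y)-\ph(x)\big)\quad\text{for }(x,y)\in\gph K\text{ near }(\ox,\bar y).
\end{equation}
The second one is the {\em coderivative constraint qualification}
\begin{equation}\label{CQ}
\big[(x^*,0)\in r\partial(f-\ph)(\ox,\bar y)+N_{\gph K}(\ox,\bar y),\;r\ge0\big]\Longrightarrow x^*=0,
\end{equation}
written in \cite{DMZ19} with multipliers in place of the normal cone. Its role is to make $S$ Lipschitz-like. Both assumptions are retained in \cite[Theorem~3.3]{DMZ19}, which treats {\em fully convex} programs, i.e., those whose data are convex jointly in $(x,y)$. This suggests the following question: {\em for a fully convex lower level, when does calmness by itself force the Lipschitz continuity of the solution map and of the two-level value functions?}

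The earlier results known to us that pass from an error bound to Lipschitzian stability measure the distance with $x$ {\em held fixed}. The model condition is the {\em uniform weak sharp minimum} property
\begin{equation}\label{UWSM}
\dist\big(y,S(x)\big)\le c\big(f(x,y)-\ph(x)\big)\quad\text{for all }x\text{ near }\ox\text{ and }y\in K(x),
\end{equation}
introduced by Ye and Zhu \cite{YZ} as a parametric version of the notion in \cite{BF}. The R-regularity studied by Mehlitz and Minchenko \cite{MM} and the error bound used by Chen, Li, and So \cite{CLS} are of the same type. It is clear that \eqref{UWSM} implies \eqref{calm}; we refer to Henrion and Surowiec \cite{HS} for the relationships of these conditions with partial calmness. Condition \eqref{calm} also allows $x$ to move, so it places no evident restriction on the slope of $\gph S$. For instance, it holds for $f(x,y)=|y^3-x|$, where $S(x)=\{x^{1/3}\}$.

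We show that full convexity rules out this behavior. Under calmness, $S$ can fail to be Lipschitzian only if the {\em widths} of the solution sets fail to be so. More precisely, we obtain the following results for fully convex lower levels satisfying \eqref{calm}.
\begin{itemize}
\item If $F$ is linear, then $\ph_o$ and $\ph_p$ are locally Lipschitzian as soon as their gap $\ph_p-\ph_o$ is. The estimate is explicit and dimension-free (Theorem~\ref{main}).
\item If the follower's response is unique on a dense set, then \eqref{calm} is equivalent to \eqref{UWSM}, and \eqref{CQ} is not needed. The responses that occur are exactly the delta-convex mappings (Theorem~\ref{equiv} and Corollary~\ref{unique}).
\item The worst possible Lipschitz constant grows like $\exp(\Theta(\kappa^2L^2))$, where $L$ is a Lipschitz constant of $\ph$ (Theorems~\ref{main} and \ref{sharp}).
\end{itemize}

Section~\ref{prel} collects the tools and assumptions. Section~\ref{alone} describes what calmness gives when nothing is known about the widths. The main results are proved in Section~\ref{lip}, and their sharpness is established in Section~\ref{sharpness}. Section~\ref{concl} lists some open questions.

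\section{Preliminaries and Standing Assumptions}\label{prel}

We follow the terminology of \cite{Mor,RW}. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $B(x,R)$ is an open ball. Let $\Theta$ be locally closed around $z\in\Theta$. A vector $\nu$ is a {\em regular normal}, written $\nu\in\widehat N_\Theta(z)$, if $\la\nu,z'-z\ra\le o(\|z'-z\|)$ for $z'\in\Theta$. The {\em limiting normal cone} $N_\Theta(z)$ consists of the limits of regular normals at points of $\Theta$ tending to $z$.

Lipschitz continuity of compact-valued mappings refers to the Hausdorff distance. For nonempty compact convex sets this is the uniform distance between their support functions on the unit sphere. We need the {\em coderivative criterion} in the following form \cite[Theorems~9.38 and 9.40]{RW}. Let $S$ be nonempty-valued, uniformly bounded, and closed-graph around $x$. Then $S$ is Lipschitzian around $x$ provided that
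\begin{equation}\label{crit}
\big[y\in S(x),\;(u,0)\in N_{\gph S}(x,y)\big]\Longrightarrow u=0.
\end{equation}

Following Vesel\'y and Zaj\'i\v cek \cite{VZ}, a mapping $s$ from an open convex set into $\R^m$ is {\em delta-convex} with {\em control function} $h$ if $h+\la b,s\ra$ is a finite convex function for every unit vector $b$. Such an $h$ exists if and only if each component of $s$ is a difference of two convex functions.

Unless otherwise stated, $f$ and the components of $g$ are finite convex functions on $\R^n\times\R^m$. We put $\widetilde f:=f$ on $\gph K$ and $\widetilde f:=\infty$ elsewhere. Our assumptions on an open ball $U\subset\R^n$ are as follows.
\begin{itemize}
\item[\bf(A1)] $S$ is nonempty-valued and locally bounded on $U$.
\item[\bf(A2)] There is $\kappa>0$ such that \eqref{calm} holds around each $(\ox,\bar y)\in\gph S$ with $\ox\in U$.
\end{itemize}
Under (A1) the function $\ph$ is finite and convex, hence locally Lipschitzian, on $U$. Thus $S$ has compact convex values, its graph is closed relative to $U\times\R^m$, and $\ph_p$ is upper semicontinuous for continuous $F$. If (A1) holds and $\Phi^S$ is calm at $(0,\ox,y)$ for one point $\ox\in U$ and all $y\in S(\ox)$, then by compactness (A2) holds on a smaller ball centered at $\ox$.

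For a convex function $\phi$ differentiable at $x$ we write
\[
D_\phi(u,x):=\phi(u)-\phi(x)-\la\nabla\phi(x),u-x\ra\ge0.
\]

\section{Sensitivity Analysis under Calmness Alone}\label{alone}

Calmness is a local property, but full convexity turns it into a global inequality for normals to $\gph S$.

\begin{lem}[\bf normals to the solution graph]\label{normal}
Assume {\rm(A1)} and {\rm(A2)}. Let $z=(x,y)\in\gph S$ with $x\in U$, let $p\in\partial\ph(x)$, and let $\nu\in\widehat N_{\gph S}(z)$. If $\|\nu\|\le1/\kappa$, then $\nu+(p,0)\in\partial\widetilde f(z)$. Without any restriction on $\|\nu\|$ we have
\begin{equation}\label{reach}
\la\nu,z'-z\ra\le\kappa\|\nu\|\big(\ph(x')-\ph(x)-\la p,x'-x\ra\big)\quad\text{for all }z'=(x',y')\in\gph S.
\end{equation}
\end{lem}
\begin{proof}
Suppose that $\|\nu\|\le1/\kappa$. For $w=(u,v)$ near $z$, take a point $w'\in\gph S$ nearest to $w$, so that $\|w'-z\|\le2\|w-z\|$. Splitting $w-z=(w-w')+(w'-z)$ and using \eqref{calm}, we get
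\begin{align*}
\la\nu,w-z\ra&\le\widetilde f(w)-\ph(u)+o(\|w-z\|)\\
&\le\widetilde f(w)-\widetilde f(z)-\la p,u-x\ra+o(\|w-z\|).
\end{align*}
Since $\widetilde f$ is convex, this means that $\nu+(p,0)\in\partial\widetilde f(z)$. For arbitrary $\nu\ne0$, apply this inclusion to $\nu/(\kappa\|\nu\|)$ and write the subgradient inequality at $z'$, where $\widetilde f(z')=\ph(x')$.
\end{proof}

It follows that instability can occur only at large kinks of $\ph$.

\begin{prop}[\bf stability away from large kinks]\label{regular}
Under {\rm(A1)} and {\rm(A2)} the following assertions hold:
\begin{itemize}
\item[\bf(i)] The set $U_0:=\{x\in U\,|\,\diam\partial\ph(x)<1/\kappa\}$ is open and has full measure in $U$, and $S$ is locally Lipschitzian on $U_0$.
\item[\bf(ii)] Let $F(x,y)=\la b,y\ra$ with $\|b\|=1$, and let $E$ be the set of points in $U_0$ at which $\ph$, $\ph_o$, and $\ph_p$ are differentiable. Then $E$ has full measure in $U$, and for all $x\in E$ and $u\in U$ we have
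\begin{align}
\ph_p(u)&\le\ph_p(x)+\la\nabla\ph_p(x),u-x\ra+\kappa\big(1+\|\nabla\ph_p(x)\|\big)D_\ph(u,x),\label{up}\\
\ph_o(u)&\ge\ph_o(x)+\la\nabla\ph_o(x),u-x\ra-\kappa\big(1+\|\nabla\ph_o(x)\|\big)D_\ph(u,x).\label{low}
\end{align}
\item[\bf(iii)] If $n=1$, then $S$ is continuous on the whole of $U$.
\end{itemize}
\end{prop}
\begin{proof}
(i) The set $U_0$ is open by the upper semicontinuity of $\partial\ph$, and it contains every point of differentiability of $\ph$. Suppose that \eqref{crit} fails at $x\in U$. Then there are points $(x_k,y_k)\to(x,y)$ in $\gph S$ and regular normals $\nu_k\to(u,0)$ at these points with $\|\nu_k\|=1/\kappa$. Choose $p_k\in\partial\ph(x_k)$ and assume, passing to a subsequence, that $p_k\to p\in\partial\ph(x)$. Lemma~\ref{normal} yields in the limit $(p+u,0)\in\partial\widetilde f(x,y)$, and hence $p+u\in\partial\ph(x)$. Since $\|u\|=1/\kappa$, we get $x\notin U_0$.

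(ii) The set $E$ has full measure by (i) and Rademacher's theorem. Let $x\in E$, and let $y\in S(x)$ realize $\ph_p(x)$. We have $\la b,y'-y\ra\le\ph_p(x')-\ph_p(x)$ for $(x',y')\in\gph S$, so $(-\nabla\ph_p(x),b)$ is a regular normal at $(x,y)$. Thus \eqref{up} follows from \eqref{reach}. Replacing $b$ by $-b$ gives \eqref{low}.

(iii) It suffices to show that $\ph_p$ in (ii) is lower semicontinuous for every $b$. If it is not, then after a translation and a reflection there are $\delta>0$ and $x_k\downarrow0\in U$ with $\ph_p(x_k)<\ph_p(0)-\delta$. By the monotonicity of $\ph'$, the set $U\setminus U_0$ is locally finite and $D_\ph(0,x)=o(x)$ as $x\downarrow0$ in $E$. Choose $\varepsilon\in(0,\delta)$ so that $(0,\varepsilon]\subset U_0$ and $\kappa D_\ph(0,x)\le x/2$ on $E\cap(0,\varepsilon]$. At any point of the latter set with $\ph_p(x)<\ph_p(0)-\delta$, inequality \eqref{up} with $u=0$ gives
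\[
\delta<-\ph_p'(x)x+\big(1+|\ph_p'(x)|\big)x/2,\quad\text{whence}\quad\ph_p'(x)<-\delta/(3x).
\]
Therefore the Lipschitz function $\ph_p$ decreases throughout $[x_k,\varepsilon]$, and
$\ph_p(\varepsilon)\le\ph_p(0)-(\delta/3)\log(\varepsilon/x_k)\to-\infty$, a contradiction.
\end{proof}

In general, neither Lipschitz continuity for $n=1$ nor continuity for $n=2$ follows from calmness.

\begin{exa}[\bf instability under calmness]\label{ex}
{\bf(i)} Let $n=m=1$, $K(x)=\R$, and $f(x,y):=\max\{|x|,y^2\}$. Then $\ph(x)=|x|$ and $f-\ph=(y^2-|x|)_+$. Increasing $|x|$ by this amount leads to $\gph S$, so (A2) holds with $\kappa=1$. For $F=y$ we get $\ph_p(x)=-\ph_o(x)=\sqrt{|x|}$. Note that $S(0)$ is a singleton.

{\bf(ii)} The Hessian of $x_1^2(3+y^2)$ has nonnegative diagonal entries and determinant $12x_1^2(1-y^2)$. Hence this function is convex on $[-1,1]^2$, and the supremum $G$ of its tangent planes there is a finite convex extension to $\R^2$. Put
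\[
f(x,y):=\max\big\{|x_2|+3x_1^2,\;G(x_1,y)\big\},\quad K(x):=[-1,1],\quad U:=B(0,1).
\]
For $|x_1|\le1$ and $|y|\le1$ we have $\ph(x)=|x_2|+3x_1^2$ and $f-\ph=(x_1^2y^2-|x_2|)_+$. Increasing $|x_2|$ shows that (A2) holds with $\kappa=1$. However, $S(0)=[-1,1]$, while $S(x_1,0)=\{0\}$ for $0<|x_1|<1$. For $F=y+x_1^2+|x_2|$ and $X=\frac12\mathbb B$, the function $\ph_p$ is positive on $X$ and has infimum zero. Thus the pessimistic program has no solution.
\end{exa}

\section{Lipschitz Continuity of the Two-Level Value Functions}\label{lip}

In both parts of Example~\ref{ex} the gap $\ph_p-\ph_o$ is non-Lipschitzian. We now prove that this is the only obstruction. The difficulty is that the gradients to be estimated also multiply the error terms in \eqref{up} and \eqref{low}, and these terms cannot be absorbed near a large kink of $\ph$. We get away from the kinks by moving in approximate ascent directions of $\ph$, so that each move increases the bounded quantity $\|\nabla\ph\|^2$. Increasing a derivative until it is nearly maximal, in order to find a good affine approximation, is an idea from the differentiability theory of Lipschitz functions; see \cite{Pre,LP}.

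\begin{lem}[\bf dimension-free gradient estimate]\label{key}
Let $\phi$ be convex and $\lambda$-Lipschitzian on $B(x_0,R)$, where $\lambda\ge1$. Let $E\ni x_0$ be a dense subset of this ball at whose points $\phi$ is differentiable. Suppose that $\psi\colon E\to\R$, $\xi\colon E\to\R^n$, and $\ell,\omega\ge0$ satisfy $\sup\psi-\inf\psi\le\omega$ and
\begin{equation}\label{taylor}
|\psi(u)-T_x(u)|\le\big(1+\ell+\|\xi(x)\|\big)D_\phi(u,x)+2\ell\|u-x\|\quad\text{for all }x,u\in E,
\end{equation}
where $T_x(u):=\psi(x)+\la\xi(x),u-x\ra$. Then
\[
\|\xi(x_0)\|\le e^{135\lambda^2}(1+\ell+\omega/R).
\]
\end{lem}
\begin{proof}
Put $\eta:=1/8$, $\tau:=R/(131\lambda^3)$, and $\sigma(x):=\|\xi(x)\|+1+128\lambda\ell$. Consider a point $x\in E$ with $\|x-x_0\|+2\lambda\tau<R$. Let $p:=\nabla\phi(x)$ and define
\[
B_t:=x+t(p+\eta\mathbb B),\qquad h(t):=\frac1t\max_{u\in B_t}D_\phi(u,x),\qquad0<t\le\tau.
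\]
Any two points of $B_t\cup\{x\}$ are at distance at most $2\lambda t$. In particular, $B_t\subset B(x_0,R)$. The function $h$ is continuous, and $h(t)\to0$ as $t\downarrow0$ because $\phi$ is differentiable at $x$. Since $4\ell\lambda\le\sigma(w)\eta/4$ for all $w\in E$, it follows from \eqref{taylor} that
\begin{equation}\label{onball}
|\psi(u)-T_w(u)|\le\sigma(w)\big(D_\phi(u,w)+t\eta/4\big)\quad\text{for }u,w\in E\cap(B_t\cup\{x\}).
\end{equation}
Note that $2\eta^2=\eta/4$. We distinguish two cases.

{\em Case~1: $h(\tau)\le2\eta^2$.} By \eqref{onball} we have $|\psi-T_x|\le\sigma(x)\tau\eta/2$ on $E\cap B_\tau$. The oscillation of $T_x$ on this set equals $2\tau\eta\|\xi(x)\|$. Hence $2\tau\eta\|\xi(x)\|\le\omega+\sigma(x)\tau\eta$, which gives
\begin{equation}\label{stop}
\sigma(x)\le2+256\lambda\ell+8\omega/\tau\le1048\lambda^3(1+\ell+\omega/R).
\end{equation}

{\em Case~2: $h(\tau)>2\eta^2$.} Choose $t\in(0,\tau)$ with $h(t)=2\eta^2$. By density there is $x'\in E\cap B_t$ with $D_\phi(x',x)\ge\frac32\eta^2t$. Write $p':=\nabla\phi(x')$ and $q:=p'-p$. Then
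\[
\tfrac32\eta^2t\le D_\phi(x',x)+D_\phi(x,x')=\la q,x'-x\ra\le t\big(\la q,p\ra+\eta\|q\|\big),
\]
and therefore
\begin{equation}\label{gain}
\|p'\|^2-\|p\|^2\ge\|q\|^2-2\eta\|q\|+3\eta^2\ge\tfrac12\|q\|^2+\eta^2.
\end{equation}
Next we compare $\sigma(x)$ and $\sigma(x')$. For $u\in B_t$ we have $D_\phi(u,x)\le t\eta/4$ and
\[
D_\phi(u,x')=D_\phi(u,x)-D_\phi(x',x)-\la q,u-x'\ra\le t\eta\big(\tfrac14+2\|q\|\big).
\]
Applying \eqref{onball} with $w=x$ and with $w=x'$, we obtain
\[
|T_x-T_{x'}|\le t\eta\Big[\tfrac12\sigma(x)+\big(\tfrac12+2\|q\|\big)\sigma(x')\Big]
\]
on $E\cap B_t$, and hence on $B_t$. The function $T_x-T_{x'}$ is affine and the ball has radius $t\eta$, so the expression in brackets is an upper bound for $\|\xi(x)-\xi(x')\|$. Together with $\sigma(x)\le\sigma(x')+\|\xi(x)-\xi(x')\|$, this yields
\begin{equation}\label{loss}
\sigma(x)\le(3+4\|q\|)\,\sigma(x').
\end{equation}
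Since $\log(3+4\|q\|)\le2+\|q\|^2\le128(\eta^2+\frac12\|q\|^2)$, estimates \eqref{gain} and \eqref{loss} imply
\begin{equation}\label{step}
\sigma(x)\le e^{128(\|p'\|^2-\|p\|^2)}\sigma(x').
\end{equation}

Now start at $x_0$ and move from $x$ to $x'$ as long as Case~2 occurs. By \eqref{gain}, each move increases $\|\nabla\phi\|^2\in[0,\lambda^2]$ by at least $1/64$, so at most $64\lambda^2$ moves can be made. Each move has length at most $2\lambda\tau$, and $2\lambda\tau(64\lambda^2+1)<R$. Hence every point reached satisfies the requirement imposed on $x$ above, and the process ends in Case~1. Multiplying the inequalities \eqref{step} and using \eqref{stop} at the last point, we get
\[
\sigma(x_0)\le1048\lambda^3e^{128\lambda^2}(1+\ell+\omega/R).
\]
It remains to observe that $1048\lambda^3\le e^{7\lambda^2}$ for $\lambda\ge1$.
\end{proof}

Here is the main result of the paper.

\begin{thm}[\bf Lipschitz continuity of the two-level value functions via their gap]\label{main}
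Let {\rm(A1)} and {\rm(A2)} hold on $U=B(\ox,2R)$. Suppose that $\ph$ is $L$-Lipschitzian on $U$ and that $\diam S(U)\le\omega<\infty$. Let $F(x,y)=\la b,y\ra$ with $\|b\|=1$, and assume that $\ph_p-\ph_o$ is $\ell$-Lipschitzian on some dense subset of $U$. Then $\ph_o$ and $\ph_p$ are Lipschitzian on $V:=B(\ox,R)$ with the constant
\begin{equation}\label{Lambda}
\Lambda:=e^{140\lambda^2}\Big(1+\ell+\frac\omega R\Big),\quad\text{where}\quad\lambda:=\max\{1,\kappa L\}.
\end{equation}
Moreover, the functions $\kappa\Lambda\ph+\ph_o$ and $\kappa\Lambda\ph-\ph_p$ are convex on $V$.
\end{thm}
\begin{proof}
Replacing $b$ by $-b$ turns $(\ph_o,\ph_p)$ into $(-\ph_p,-\ph_o)$, so it suffices to treat $\ph_p$. Take $U_0$ and $E$ from Proposition~\ref{regular}. The gap $\ph_p-\ph_o$ is continuous on the open set $U_0$, and hence $\ell$-Lipschitzian there. Thus $\|\nabla\ph_p-\nabla\ph_o\|\le\ell$ on $E$. Furthermore, the first-order Taylor remainders of $\ph_p$ and $\ph_o$ at $x\in E$, evaluated at $u\in E$, differ by at most $2\ell\|u-x\|$. Consequently, \eqref{up} and \eqref{low} give \eqref{taylor} with $\phi:=\kappa\ph$, $\psi:=\ph_p$, and $\xi:=\nabla\ph_p$. Applying Lemma~\ref{key} on $B(x,R)\subset U$, we obtain
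\[
\|\nabla\ph_p(x)\|\le\Lambda_0:=e^{135\lambda^2}(1+\ell+\omega/R)\quad\text{for all }x\in E\cap V.
\]
We have $\kappa D_\ph(u,x)\le2\lambda\|u-x\|$ and $\Lambda_0+2\lambda(1+\Lambda_0)\le5\lambda\Lambda_0\le\Lambda$. Hence \eqref{up} yields
\[
\ph_p(u)\le\ph_p(x)+\Lambda\|u-x\|\quad\text{for all }x\in E\cap V\text{ and }u\in V.
\]
By the density of $E$ and the upper semicontinuity of $\ph_p$, this inequality extends to all $x\in V$. This proves the Lipschitz continuity.

Finally, $1+\Lambda_0\le\Lambda$, so \eqref{up} says that the continuous function $\kappa\Lambda\ph-\ph_p$ has a supporting affine minorant at every point of $E\cap V$. The supremum of these minorants is finite and convex, hence continuous, on $V$. It agrees with $\kappa\Lambda\ph-\ph_p$ on a dense set and therefore everywhere on $V$.
\end{proof}

Varying $b$ gives a characterization in terms of the lower level alone, with consequences for nonlinear upper-level objectives. The new implication below is (a)$\Rightarrow$(b). The others rest on standard exact penalty arguments; cf.\ \cite{YZ} and, for difference-of-convex reformulations, \cite{YYZZ}.

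\begin{thm}[\bf characterization of Lipschitzian stability under calmness]\label{equiv}
Let {\rm(A1)} hold on a ball centered at $\ox$. Then the following are equivalent:
\begin{itemize}
\item[\bf(a)] $\Phi^S$ is calm at $(0,\ox,y)$ for all $y\in S(\ox)$, and $x\mapsto S(x)-S(x)$ is Lipschitzian on a dense subset of a neighborhood of $\ox$.
\item[\bf(b)] $\Phi^S$ is calm at $(0,\ox,y)$ for all $y\in S(\ox)$, and $S$ is Lipschitzian around $\ox$.
\item[\bf(c)] The uniform weak sharp minimum condition \eqref{UWSM} holds for some $c>0$.
\end{itemize}
In this case $\ph_o$ and $\ph_p$ are Lipschitzian around $\ox$ for every locally Lipschitzian $F$. If $F$ is convex, then $\ph_o$ is a difference of convex functions around $\ox$.
\end{thm}
\begin{proof}
Assume (a). The support function of $S(x)-S(x)$ at a unit vector $b$ is the gap $\ph_p(x)-\ph_o(x)$ for $F=\la b,y\ra$. Hence Theorem~\ref{main} applies on a small ball with constants independent of $b$. The support functions of $S(x)$ are thus uniformly Lipschitzian in $x$, which gives (b).

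Assume (b), and let $V$ be an open ball about $\ox$ on which (A2) holds and $S$ is $\Lambda$-Lipschitzian. Given $x\in V$ and $y\in K(x)$, let $y_0$ be the projection of $y$ onto $S(x)$, and put $y_t:=y_0+t(y-y_0)$. For small $t>0$ we have
\begin{align*}
t\dist(y,S(x))=\dist(y_t,S(x))&\le(1+\Lambda)\dist\big((x,y_t),\gph S\big)\\
&\le(1+\Lambda)\kappa t\big(f(x,y)-\ph(x)\big),
\end{align*}
where the last step uses \eqref{calm} and the convexity of $f$. This proves (c).

Assume (c), which clearly implies calmness. Take a small ball $V$ about $\ox$ and a closed ball $Y\supset S(V)$. If $F$ is convex and $L_F$-Lipschitzian on $V\times Y$, then projecting onto $S(x)$ shows that
\begin{equation}\label{pen}
\ph_o(x)+cL_F\ph(x)=\min\big\{F(x,y)+cL_Ff(x,y)\;\big|\;y\in K(x)\cap Y\big\},\quad x\in V.
\end{equation}
The right-hand side is convex in $x$, which proves the last assertion of the theorem. For $F=\la b,y\ra$ with $\|b\|=L_F=1$, the convex functions \eqref{pen} are uniformly bounded on $V$ and so uniformly Lipschitzian on a smaller ball. Hence $S$ and $S-S$ are Lipschitzian there, and (a) holds.

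The Lipschitz continuity of \eqref{two} follows directly from that of $S$ and $F$.
\end{proof}

\begin{cor}[\bf programs with unique responses]\label{unique}
Let {\rm(A1)} hold around $\ox$, and let $\Phi^S$ be calm at $(0,\ox,y)$ for all $y\in S(\ox)$. Suppose that $S$ is single-valued on a dense subset of a neighborhood of $\ox$. Then $S(x)=\{s(x)\}$ for all $x$ near $\ox$, the mapping $s$ is Lipschitzian and delta-convex with a multiple of $\ph$ as a control function, and there is $c>0$ such that
\[
\|y-s(x)\|\le c\big(f(x,y)-\ph(x)\big)\quad\text{for all }x\text{ near }\ox\text{ and }y\in K(x).
\]
Conversely, every delta-convex mapping is locally the solution map of an unconstrained fully convex lower-level problem satisfying {\rm(A1)} and {\rm(A2)}.
\end{cor}
\begin{proof}
Condition (a) of Theorem~\ref{equiv} holds. Thus $S$ is Lipschitzian, hence single-valued, around $\ox$, and \eqref{UWSM} is satisfied. Theorem~\ref{main} with $\ell=0$ provides the control function $\kappa\Lambda\ph$.

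For the converse, write locally $s_i=P_i-Q_i$ with finite convex functions $P_i,Q_i$ on $\R^n$. The convex function
\[
f(x,y):=\sum_{i=1}^m\big(2\max\{y_i+Q_i(x),P_i(x)\}-y_i\big)
\]
equals $\sum_i|y_i-s_i(x)|+\sum_i(P_i+Q_i)(x)$ near the point in question. It therefore has the required properties with $\kappa=1$.
\end{proof}

\begin{rem}[\bf discussion of the assumptions]\label{disc}
{\bf(i)} Under condition (a) of Theorem~\ref{equiv}, and in particular in the setting of Corollary~\ref{unique}, the qualification condition \eqref{CQ} can be deleted from \cite[Theorem~3.3]{DMZ19}. Indeed, it is used there only to obtain Lipschitz continuity; see \cite[Remark~3.6(iii)]{DMZ19}. Example~\ref{ex}(i) shows that uniqueness at the single point $\ox$ is not enough for this.

{\bf(ii)} The deleted condition is restrictive. If $f$ is continuously differentiable, then $(p,0)\in\nabla f(\ox,\bar y)+N_{\gph K}(\ox,\bar y)$ for every $p\in\partial\ph(\ox)$. Adding a fixed limiting subgradient of $-\ph$, we see that \eqref{CQ} forces $\partial\ph(\ox)$ to be a singleton. For such $f$ it therefore fails at every kink of $\ph$.

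{\bf(iii)} Convexity in $y$ alone is not sufficient. Let $K(x)=\R$, and let $f(x,\cdot)$ be the convex envelope of $y\mapsto|y^3-x|$. Then $f$ is $1$-Lipschitzian in $x$ and locally Lipschitzian in $(x,y)$. With $s:=x^{1/3}$ and $d:=y-s$, the quantity $|y^3-x|=|d|(3s^2+3sd+d^2)$ lies between two positive constant multiples of $|d|(s^2+d^2)$, which is convex in $y$. Hence $f(x,y)\ge c_0|y^3-x|$ for some $c_0>0$. Thus $\ph=0$ and \eqref{calm} holds, although $S(x)=\{x^{1/3}\}$.

{\bf(iv)} If $\ph$ has a Lipschitzian gradient, then \eqref{reach} is a normal inequality of the kind used by Federer \cite{Fed} for sets of positive reach. In that case Lipschitzian stability already follows from Proposition~\ref{regular}(i). Lemma~\ref{key} is needed at the points where $\diam\partial\ph(x)\ge1/\kappa$.
\end{rem}

\section{Sharpness of the Lipschitzian Estimate}\label{sharpness}

We now show that the square in the exponent of \eqref{Lambda} cannot be lowered, even for unique responses. The response below behaves like $\sqrt{\|x\|}$ along rays and zigzags along circles. The zigzag keeps nearby points close to the graph, so that $\ph$ needs very little curvature in the radial direction.

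\begin{thm}[\bf optimality of the exponent]\label{sharp}
For every integer $M\ge2$ there is a convex function $f\colon\R^2\times\R\to\R$ for which the unconstrained problem \eqref{S} has a unique solution $s(x)$ and the following assertions hold:
\begin{itemize}
\item[\bf(i)] On $U=B(0,4)$ we have $0\le s\le\pi$, the function $\ph$ is $4$-Lipschitzian, and {\rm(A2)} is satisfied with $\kappa=105M$.
\item[\bf(ii)] Every Lipschitz constant of $s$ on a neighborhood of the origin exceeds $2^{M^2}$.
\end{itemize}
Since $\ph_o=\ph_p=s$ for $F=y$, the factor $e^{140\lambda^2}$ in \eqref{Lambda} cannot be replaced by $e^{o(\lambda^2)}$.
\end{thm}
\begin{proof}
We use polar coordinates $(r,\theta)$ and put
\[
J:=M^2,\qquad\gamma:=\frac1{26M},\qquad\rho_k:=4^{-k}\quad(k=0,\dots,J).
\]
Define
\[
\zeta(\theta):=\dist\Big(\theta,\frac{2\pi}M\mathbb Z\Big)\in\Big[0,\frac\pi M\Big],\qquad
\Pi(x):=r\max_{j\in\mathbb Z}\cos\Big(\theta-\frac{(2j+1)\pi}{2M}\Big).
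\]
The rays $\theta\in(\pi/M)\mathbb Z$ divide the plane into $2M$ sectors. In each of them $\zeta$ is affine with slope $\pm1$, and $\Pi$ is linear. The function $\Pi$ is convex and $1$-Lipschitzian. Its normal derivative jumps across each of the rays by $2\sin(\pi/(2M))\ge2/M$.

Let $a_k$ be the increasing concave $C^1$ function
\[
a_k(r):=\begin{cases}\frac32\rho_k^{-1/2}r-\frac12\rho_k^{-3/2}r^2,&0\le r\le\rho_k,\\[2pt] \sqrt r,&r\ge\rho_k,\end{cases}
\]
and define $\beta_k$ on $[0,\infty)$ by
\[
\beta_k''(r)=\frac1{M^2\max\{r,4\rho_k\}},\qquad\beta_k'(4)=3,\qquad\beta_k(4)=0.
\]
Then $\beta_k'\ge\beta_k'(0)=3-M^{-2}(1+k\log4)\ge1$. Set
\[
s_k(x):=a_k(r)\zeta(\theta),\qquad\phi_k(x):=\beta_k(r)+\Pi(x),\qquad s:=s_J,\qquad\phi:=\phi_J.
\]
The functions $\phi$ and $\phi-\|\cdot\|$ are convex. On $U$ the function $\phi$ is $4$-Lipschitzian and $0\le s\le\pi$. Let $H$ be the inverse of $(\pi/M)a_J$, extended by zero to negative arguments; it is convex and nondecreasing. We claim that
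\begin{equation}\label{f}
f(x,y):=\max\Big\{\phi(x)-y,\;\;\phi(x)-\|x\|+H(y),\;\;\max_{0\le k\le J}\big[\phi_k(x)+\gamma\sqrt{\rho_k}\,|y-s_k(x)|\big]\Big\}
\end{equation}
has the required properties.

{\em Step~1: $f$ is convex.} It suffices to show that the functions $\phi_k\pm\gamma\sqrt{\rho_k}\,s_k$ are convex. With $\mu:=\max\{r,\rho_k\}$ we have
\[
\sqrt{\rho_k}\,|a_k''|\le\frac1\mu,\qquad\sqrt{\rho_k}\,\Big|\Big(\frac{a_k}r\Big)'\Big|\le\frac1{2\mu},\qquad0\le\sqrt{\rho_k}\,a_k'\le\sqrt{\rho_k}\,\frac{a_k}r\le\frac32.
\]
Inside a sector both $s_k$ and $\phi_k$ are locally $C^{1,1}$. In the orthonormal polar frame, the Hessian of $s_k$ has diagonal entries $a_k''\zeta$ and $a_k'\zeta/r$ and off-diagonal entry $(a_k/r)'\zeta'$. The Hessian of $\phi_k$ is diagonal with entries $\beta_k''$ and $\beta_k'/r$. Using $2|v_1v_2|\le v_1^2/M+Mv_2^2$ and $\mu\ge r$, we get almost everywhere
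\begin{align*}
\sqrt{\rho_k}\,\big|\la\nabla^2s_k\,v,v\ra\big|&\le\frac{\pi v_1^2}{M\mu}+\frac{|v_1v_2|}\mu+\frac{3\pi v_2^2}{2Mr}\\
&\le16M\Big(\frac{v_1^2}{4M^2\mu}+\frac{v_2^2}r\Big)\le16M\la\nabla^2\phi_k\,v,v\ra.
\end{align*}
Since $16M\gamma<1$, our two functions are convex in each sector. Across a ray, the normal derivative of $\gamma\sqrt{\rho_k}\,s_k$ jumps by at most $3\gamma<2/M$ in absolute value, which is less than the jump for $\Pi$. Hence the functions are convex along every line that misses the origin, and by continuity they are convex on $\R^2$.

{\em Step~2: $\ph=\phi$ and $S(x)=\{s(x)\}$.} The term $k=J$ in \eqref{f} gives $f\ge\phi+\gamma\sqrt{\rho_J}\,|y-s|$. It remains to check that no term exceeds $\phi(x)$ at $y=s(x)$. For the first two terms this follows from $0\le s(x)\le(\pi/M)a_J(r)$.

Let $k<J$. The difference $\beta_J-\beta_k$ is convex and vanishes for $r\ge4\rho_k$, so it is nonnegative. This settles the case $r\ge\rho_k$, in which $s_k(x)=s(x)$. On $[\rho_k,2\rho_k]$ we have $(\beta_J-\beta_k)''\ge1/(4M^2\rho_k)$. Thus for $r\le\rho_k$
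\[
\phi(x)-\phi_k(x)=\int_r^{4\rho_k}(t-r)(\beta_J-\beta_k)''(t)\,dt\ge\frac{\rho_k}{8M^2}.
\]
For such $r$ both $a_J(r)$ and $a_k(r)$ lie in $[0,\sqrt{\rho_k}]$. Hence
\[
\gamma\sqrt{\rho_k}\,|s(x)-s_k(x)|\le\frac{\pi\rho_k}{26M^2}\le\frac{\rho_k}{8M^2},
\]
as required.

{\em Step~3: the error bound.} Let $0<r<4$, $y\in\R$, and $\Delta:=f(x,y)-\phi(x)$. Take the largest $k\le J$ with $r\le16\rho_k$. Then either $k=J$ or $r>4\rho_k$, and in both cases $\phi_k(x)=\phi(x)$ and $s_k(x)=s(x)$. By concavity the ratio $r/a_J(r)$ is nondecreasing, so it is at most $16\rho_k/a_J(16\rho_k)=4\sqrt{\rho_k}$. Therefore
\begin{equation}\label{arc}
\frac r{a_J(r)}\,|y-s(x)|\le\frac4\gamma\,\Delta=104M\Delta.
\end{equation}
Let $\widehat y$ be the projection of $y$ onto $[0,(\pi/M)a_J(r)]$. Moving along the circle of radius $r$ within a closed sector containing $x$, we reach a point $\widehat x$ with $s(\widehat x)=\widehat y$. The arc has length $r|\widehat y-s(x)|/a_J(r)$, which is at most $104M\Delta$ by \eqref{arc}.

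If $y=\widehat y$, then $(\widehat x,y)\in\gph S$. If $y<\widehat y=0$, then $(\widehat x,y)$ is within $-y\le\Delta$ of $\gph S$. If $y>\widehat y$, then $\zeta=\pi/M$ at $\widehat x$, and moving outward along the ray by $H(y)-r\le\Delta$ leads to a point where $s$ equals $y$. In all cases
\[
\dist\big((x,y),\gph S\big)\le(104M+1)\Delta\le105M\Delta.
\]
This extends to $x=0$ by continuity, and (i) is proved.

Finally, inside the sectors we have $\|\nabla s(x)\|\ge a_J(r)/r\to\frac32\,2^J$ as $r\downarrow0$. This proves (ii).
\end{proof}

\begin{rem}[\bf dimension one and penalty parameters]
{\bf(i)} Two upper-level variables are needed in Theorem~\ref{sharp}. For $n=1$, run the proof of Lemma~\ref{key} with $B_t:=[x,x+2t\eta]$. Estimates \eqref{stop} and \eqref{loss} are unchanged. Now each move satisfies $q\ge3\eta/4$, and the numbers $q$ add up to at most $2\lambda$. The product of the factors in \eqref{loss} is therefore $e^{O(\lambda)}$, and \eqref{Lambda} holds with $e^{O(\lambda)}$ in place of $e^{140\lambda^2}$.

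{\bf(ii)} Take $F=y$ in Theorem~\ref{sharp}. By \eqref{calm}, the penalty $c(f-\ph)$ with $c=105M$ is locally exact for minimization over $(x,y)$ jointly. In contrast, the identity $\ph_o(x)=\min_y\{F(x,y)+c(f(x,y)-\ph(x))\}$ for all $x$ near the origin requires $s+c\ph$ to be convex there. Comparing the jumps of normal derivatives across the ray $\theta=\pi/M$ then gives $c\ge2^{M^2}$. Thus the penalty parameter needed to evaluate the two-level value function can be exponentially larger than the one needed for the conventional optimistic program.
\end{rem}

\section{Concluding Remarks}\label{concl}

For a fully convex lower level, calmness of the value function constraint reduces the Lipschitzian stability of the solution sets to that of their widths. With unique responses it implies uniform sharpness and delta-convexity, so the coderivative qualification is not needed for the Lipschitz continuity of the two-level value functions. The cost of passing from the calmness modulus to a Lipschitz constant is $\exp(\Theta(\kappa^2L^2))$ in the worst case.

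We leave two questions open. The numerical constants in Theorems~\ref{main} and \ref{sharp} have not been optimized, and we do not know whether the best coefficient of $\kappa^2L^2$ is the same for all $n\ge2$. Since Lemma~\ref{key} is dimension-free, one may also ask whether Theorem~\ref{equiv} extends to Hilbert spaces. Our proof uses finite dimensions through compactness, the criterion \eqref{crit}, and Rademacher's theorem.

\end{document}
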